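# BEST BREGMAN APPROXIMATION WITHOUT AN AUXILIARY VECTOR FOR EACH SET

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A method that stores two vectors is shown to converge strongly to the Bregman projection onto a countable intersection of closed convex sets in a reflexive Banach space, under Fréchet differentiability and interiority assumptions. If the Bregman distance is nondegenerate at the solution, convergence is linear for finitely many half-spaces, and for finitely many polyhedra in a Hilbert space. In Hilbert spaces, a one-vector variant converges strongly to the nearest fixed point of any averaged operator that has one. For metric projection onto finitely many arbitrary closed convex sets in $\mathbb R^d$, a randomized method matches any known uniform rate of Dykstra's algorithm up to logarithmic factors, with storage logarithmic in the number of sets.

## 1. PROBLEM STATEMENT

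Let $\mathcal X$ be a reflexive real Banach space, let $f\colon\mathcal X\to\left]-\infty,+\infty\right]$ be a lower semicontinuous convex function which is Legendre in the sense of [5, Def. 5.2], and write

$$D(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle\qquad(x\in\mathcal X,\ y\in\operatorname{int}\operatorname{dom}f).\tag{1.1}$$

We are given $x_0\in\operatorname{int}\operatorname{dom}f$ and a countable family $(S_i)_{i\in I}$ of closed convex sets whose intersection $S$ meets $\operatorname{int}\operatorname{dom}f$. By [5, Cor. 7.9], the problem

$$\text{minimize}\quad F(x)=D(x,x_0)\quad\text{over}\quad x\in S\tag{1.2}$$

has exactly one solution $\bar x$, and $\bar x\in\operatorname{int}\operatorname{dom}f$. We ask how much has to be stored in order to construct $\bar x$ quickly when the sets are accessible only individually.

The known methods suggest that speed requires storage. Dykstra's algorithm [9] and its Bregman version [8, 10] keep an auxiliary vector for each set (a scalar, in the case of a half-space). In the metric case, convergence is linear for half-spaces [11] and, under regularity assumptions, for polyhedra and many curved sets [21]. Bauschke and Combettes [6] removed this storage by means of Haugazeau's method and proved strong convergence, without a rate. Halpern's iteration [22] also does without it in Hilbert spaces. However, the rates established for these two methods are sublinear, even under error bounds [4, 17].

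We show that fast convergence does not require the auxiliary vectors.

- Under Fréchet differentiability assumptions on $f$, $f^*$, and the norm, a running mean of the iterates can replace all of them (Theorem 3.3). Convergence is linear for finitely many half-spaces, or polyhedra if $\mathcal X$ is Hilbertian, under a second-order condition on $f^*$ (Theorem 4.2). Neither independence of the constraints nor strict complementarity is needed.
- In Hilbert spaces, suitable differences of Halpern's iterates converge strongly to the nearest fixed point of an averaged operator. They do so linearly if the dimension is finite and the operator is piecewise affine (Theorem 4.4).
- For finitely many arbitrary closed convex sets in $\mathbb R^d$ and a smooth strongly convex $f$, the auxiliary vectors can be regenerated from one short record shared by all the sets. This requires an error bound with known constants (Theorem 4.8), which follows from any uniform rate for Dykstra's algorithm (Corollary 5.3).

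We know of no earlier method that converges linearly to the projection onto an intersection of polyhedra while storing a number of vectors and scalars independent of both the dimension and the number of sets. Unlike the method of [6], ours visit every set at each iteration and do not accept general $\mathfrak B$-class operators.

Section 2 collects three lemmas. The basic method is studied in Section 3, the rates are proved in Section 4, and Section 5 treats specific problems.

The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence, $f^*$ is the conjugate of $f$, and $P_iz$ is a point of $S_i$ nearest to $z$ in norm. A polyhedron is a finite intersection of closed half-spaces. Convergence is *linear* if the error is $O(q^n)$ for some $q<1$, with constants that may depend on the data. Storage counts exclude $x_0$ and a fixed number of scalars and work vectors, on which arithmetic is exact.

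## 2. PRELIMINARIES

### 2.1. $D$-convergence

The following is assumed through Section 4.1.

**Condition 2.1.**

(i) $f$ is Fréchet differentiable on $\operatorname{int}\operatorname{dom}f$, and $f^*$ is finite and Fréchet differentiable on $\mathcal X^*$.

(ii) The norm is Fréchet differentiable away from $0$, or every $S_i$ is a half-space.

Every reflexive space has an equivalent norm for which this holds with $f=\|\cdot\|^2/2$ [12, Ch. VII]. Under (i), $\nabla f$ and $\nabla f^*$ are mutually inverse [5, Thm. 5.10] and norm continuous. Moreover, $f^*$ is bounded near $\nabla f(x_0)$, so there are $b_1,b_2>0$ such that

$$F\ge b_1\|\cdot\|-b_2.\tag{2.1}$$

**Lemma 2.2.** *Let $x$ and $(y_n)$ lie in $\operatorname{int}\operatorname{dom}f$. If $D(x,y_n)\to0$ or $D(y_n,x)\to0$, then $y_n\to x$ and $\nabla f(y_n)\to\nabla f(x)$.*

*Proof.* This is Šmulian's classical argument. Let $g$ be convex and Fréchet differentiable at $u$, and suppose $\epsilon_n=g(u)+g^*(u_n^*)-\langle u,u_n^*\rangle\to0$. For every $h$,
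$$\langle h,u_n^*-\nabla g(u)\rangle\le g(u+h)-g(u)-\langle h,\nabla g(u)\rangle+\epsilon_n.$$
Taking the supremum over $\|h\|=\rho$, then letting $n\to\infty$ and $\rho\downarrow0$, gives $u_n^*\to\nabla g(u)$. Apply this with $(g,u,u_n^*)=(f,x,\nabla f(y_n))$ or $(f^*,\nabla f(x),y_n)$, and use the continuity of the gradients. $\square$

### 2.2. Piecewise affine operators

An operator between finite-dimensional spaces is *piecewise affine* if its domain is covered by finitely many polyhedra on each of which it is affine. The next fact is due to Robinson [18].

**Lemma 2.3.** *Let $M$ be piecewise affine and let $v\in\overline{\operatorname{ran}}\,M$. Then $M^{-1}v\ne\varnothing$, and there are $C,\eta>0$ such that $\operatorname{dist}(w,M^{-1}v)\le C\|Mw-v\|$ whenever $\|Mw-v\|\le\eta$.*

*Proof.* The image of each piece is closed. Choose $\eta$ smaller than the distance from $v$ to each image that misses $v$, and apply Hoffman's bound [13] on the remaining pieces. $\square$

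### 2.3. Dual values

Fix weights $\omega_i>0$ with sum $1$ and set

$$\Phi=\frac12\sum_{i\in I}\omega_i\operatorname{dist}(\cdot,S_i)^2.\tag{2.2}$$

For a Fréchet differentiable norm, $\operatorname{dist}(\cdot,S_i)^2/2$ has Fréchet gradient $J(z-P_iz)$ at $z$, where $J$ is the duality map. For a half-space with unit outer normal $u_i^*$, the gradient is $\operatorname{dist}(z,S_i)u_i^*$. These gradients are continuous and bounded in norm by $\|z-\bar x\|$, so $\Phi$ is continuously differentiable.

For $z\in\mathcal X$ and $t>0$, define

$$\begin{aligned}\ell_{z,t}(y)&=t\big(2\Phi(z)+\langle y-z,\nabla\Phi(z)\rangle\big),\\ x(z,t)&=\nabla f^*\big(\nabla f(x_0)-t\nabla\Phi(z)\big),\\ \Theta(z,t)&=(F+\ell_{z,t})\big(x(z,t)\big).\end{aligned}\tag{2.3}$$

The function $F+\ell_{z,t}$ differs from $f$ by an affine function and has zero gradient at $x(z,t)$. Therefore

$$F+\ell_{z,t}=\Theta(z,t)+D\big(\cdot,x(z,t)\big).\tag{2.4}$$

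**Lemma 2.4.** *Let $z\in\mathcal X$ and $t,\tau>0$. Set $x=x(z,t)$, $t'=t+\tau$, $z'=(tz+\tau x)/t'$, $x'=x(z',t')$, and*
$$\Delta=F(x)+\frac{t'^2\Phi(z')-t^2\Phi(z)}{\tau}.$$
*Then:*

(i) $D(\bar x,x)\le F(\bar x)-\Theta(z,t)$.

(ii) $\Theta(z,t)\le\Delta\le\Theta(z',t')+D(x,x')$.

(iii) *If $\nabla\Phi$ is $1$-Lipschitz, then*
$$\Delta\le\Theta(z',t')+D(x,x')-\frac{\|t\nabla\Phi(z)-t'\nabla\Phi(z')\|^2}{2\tau}.$$

*Proof.* The function $\sqrt\Phi$ is convex, being a weighted $\ell^2$ norm of nonnegative convex functions. Hence $\Psi(s,t)=t^2\Phi(s/t)$, the square of its perspective, is convex on $\mathcal X\times\left]0,+\infty\right[$. Set $p=(tz,t)$ and $p'=(t'z',t')=p+\tau(x,1)$. Differentiation gives
$$\langle(y,1),\nabla\Psi(p)\rangle=\ell_{z,t}(y).$$

(i): For every $r>0$,
$$0=\Psi(r\bar x,r)\ge\Psi(p)-\langle p,\nabla\Psi(p)\rangle+r\ell_{z,t}(\bar x).$$
Thus $\ell_{z,t}(\bar x)\le0$, and (2.4) gives the claim.

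(ii): Convexity yields $\Psi(p')-\Psi(p)\ge\tau\ell_{z,t}(x)$, which is the first inequality. Next, $B=\Psi-\Psi(p')-\langle\cdot-p',\nabla\Psi(p')\rangle$ is nonnegative and, by (2.4),
$$\Delta=F(x)+\ell_{z',t'}(x)-B(p)/\tau=\Theta(z',t')+D(x,x')-B(p)/\tau.$$

(iii): The gradient of $B(\cdot,t)$ is $1$-Lipschitz and equals $t\nabla\Phi(z)-t'\nabla\Phi(z')$ at $tz$. By the descent lemma,
$$0\le\inf B(\cdot,t)\le B(p)-\|t\nabla\Phi(z)-t'\nabla\Phi(z')\|^2/2.\qquad\square$$

## 3. $D$-PROJECTION BY RUNNING MEANS

The method below is a form of dual averaging [15], and it is related to conditional gradient methods with a growing penalty [23]. The tolerance in its line search follows an idea of [16]. Our interest is in the unaveraged points $x_n$, which will be shown to converge linearly on polyhedra.

**Algorithm 3.1.** *Set $z_1=x_0$ and $t_1=\tau_0=1$. At iteration $n\ge1$, set*

$$x_n=x(z_n,t_n),\qquad t_{n+1}=t_n+\tau_n,\qquad z_{n+1}=\frac{t_nz_n+\tau_nx_n}{t_{n+1}},\tag{3.1}$$

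*where $\tau_n$ is the first of the numbers $\tau_{n-1},\tau_{n-1}/2,\tau_{n-1}/4,\ldots$ for which*

$$F(x_n)+\frac{t_{n+1}^2\Phi(z_{n+1})-t_n^2\Phi(z_n)}{\tau_n}\le\Theta(z_{n+1},t_{n+1})+e^{-t_{n+1}}.\tag{3.2}$$

*Let $\hat x_n$ be a point $x_k$, $1\le k\le n$, for which $\Theta(z_k,t_k)$ is largest.*

Only the vectors $z_n$ and $\hat x_n$ are stored, since $\Phi$ and $\nabla\Phi$ can be accumulated one set at a time. Write $\gamma_n=F(\bar x)-\Theta(z_n,t_n)$. By Lemma 2.4(i),

$$D(\bar x,x_n)\le\gamma_n\quad\text{and}\quad D(\bar x,\hat x_n)\le\min_{k\le n}\gamma_k.\tag{3.3}$$

**Proposition 3.2** (viability)**.** *Every line search in Algorithm 3.1 terminates, and $t_n\to+\infty$.*

*Proof.* By Lemma 2.4(ii), a trial pair $(z',t')$ is accepted whenever

$$D\big(x(z_n,t_n),x(z',t')\big)\le e^{-t'}.\tag{3.4}$$

The left-hand side is jointly continuous in the two pairs and vanishes when they coincide. Hence each line search terminates.

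Multiplying (3.2) by $\tau_n$, summing, and using $\sum_k\tau_ke^{-t_{k+1}}\le\int_1^\infty e^{-t}dt\le1$, we obtain

$$\sum_{k=1}^{n-1}\tau_k\big(\gamma_{k+1}+F(x_k)\big)+t_n^2\Phi(z_n)\le(t_n-1)F(\bar x)+\Phi(x_0)+1.\tag{3.5}$$

Suppose $t_n\to t<+\infty$. Then (2.1) and (3.5) give $\sum_k\tau_k\|x_k\|<+\infty$. Since $t_nz_n=x_0+\sum_{k=1}^{n-1}\tau_kx_k$, the sequence $(z_n)$ converges strongly, and therefore so does $(x_n)$. By continuity at the limit, there is $\bar\tau>0$ such that (3.4) holds for all large $n$ and all trial steps in $\left]0,\bar\tau\right]$. Consequently $\inf\tau_n>0$, which contradicts $t<+\infty$. $\square$

**Theorem 3.3.** *Under Condition 2.1, the sequences generated by Algorithm 3.1 satisfy $\hat x_n\to\bar x$, $z_n\to\bar x$, and $\varliminf\gamma_n=0$.*

*Proof.* For $n\ge2$, set $\bar\gamma_n=(t_n-1)^{-1}\sum_{k=1}^{n-1}\tau_k\gamma_{k+1}$. Since $F(x_0)=0$, convexity gives $t_nF(z_n)\le\sum_{k=1}^{n-1}\tau_kF(x_k)$. Dividing (3.5) by $t_n-1$ and using $F,\Phi\ge0$, we get

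$$\bar\gamma_n+F(z_n)+t_n\Phi(z_n)\le F(\bar x)+\frac{\Phi(x_0)+1}{t_n-1}.\tag{3.6}$$

Thus $(z_n)$ is bounded and $\Phi(z_n)\to0$. By weak lower semicontinuity, every weak cluster point $z$ lies in $S$ and satisfies $F(z)\le F(\bar x)$. Hence $z_n\rightharpoonup\bar x$ and $\varliminf F(z_n)\ge F(\bar x)$.

Now (3.6) forces $\bar\gamma_n\to0$ and $F(z_n)\to F(\bar x)$. The first limit gives $\varliminf\gamma_n=0$ and, by (3.3), $D(\bar x,\hat x_n)\to0$. The second gives
$$D(z_n,\bar x)=F(z_n)-F(\bar x)-\langle z_n-\bar x,\nabla F(\bar x)\rangle\to0.$$
Lemma 2.2 completes the proof. $\square$

## 4. MAIN RESULTS

### 4.1. Polyhedra

**Condition 4.1.**

(i) $I$ is finite. Either every $S_i$ is a half-space, or $\mathcal X$ is Hilbertian and every $S_i$ is a polyhedron.

(ii) Let $E\subset\mathcal X^*$ be the span of the normals of the half-spaces involved. The function $a\mapsto f^*(\nabla f(\bar x)+a)$ on $E$ is $C^2$ near $0$, and its Hessian at $0$ is positive definite.

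Part (ii) is automatic when $\mathcal X$ is Hilbertian and $f=\|\cdot\|^2/2$.

**Theorem 4.2.** *Under Conditions 2.1 and 4.1, $D(\bar x,x_n)$ and $D(\bar x,\hat x_n)$ converge linearly to $0$ in Algorithm 3.1. If, in addition, $\nabla f^*$ is Hölder continuous near $\nabla f(\bar x)$, then $(x_n)$ and $(\hat x_n)$ converge linearly to $\bar x$ in norm.*

*Proof.* Let $K_i$ be the tangent cone to $S_i$ at $\bar x$ and set $\Phi_0=\frac12\sum_i\omega_i\operatorname{dist}(\cdot,K_i)^2$. Since $S_i-\bar x$ and $K_i$ coincide near $0$, there is $\rho>0$ such that $\Phi(\bar x+w)=\Phi_0(w)$ for $\|w\|<2\rho$. The function $\Phi_0$ is positively homogeneous of degree $2$. Both $\nabla\Phi$ and $\nabla\Phi_0$ are $1$-Lipschitz with values in $E$, and $\nabla\Phi_0$ induces a piecewise affine operator on the finite-dimensional space $\mathcal X/E_\perp$. Set
$$v=\nabla f(x_0)-\nabla f(\bar x),\qquad a_n=t_n\nabla\Phi(z_n),\qquad w_n=t_n(z_n-\bar x).$$
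By Theorem 3.3, $\|z_n-\bar x\|\le\rho$ from some index $n_0$ on. For $n\ge n_0$, homogeneity and (3.1) give

$$t_n^2\Phi(z_n)=\Phi_0(w_n),\qquad a_n=\nabla\Phi_0(w_n),\qquad w_{n+1}=w_n+\tau_n(x_n-\bar x).\tag{4.1}$$

The growing parameter $t_n$ has disappeared from the right-hand sides. We shall see that $(w_n)$ minimizes the fixed convex function $G=\Phi_0-\langle\cdot,v\rangle$ at a linear rate.

*Step 1: local estimates.* We have $\nabla f(x_n)=\nabla f(\bar x)+v-a_n$. Since $\varliminf\gamma_n=0$, (3.3) and Lemma 2.2 show that a subsequence of $(a_n)$ converges to $v$. Thus $v\in E$, and Lemma 2.3 applies to $\nabla\Phi_0$ and $v$. It shows that $G$ attains its minimum and, by convexity, that there are $C>0$ and $\eta\in\left]0,\rho\right]$ such that

$$G(w)-\min G\le C\|\nabla\Phi_0(w)-v\|^2\quad\text{whenever}\quad\|\nabla\Phi_0(w)-v\|\le\eta.\tag{4.2}$$

For $a\in E$, write $\xi(a)=\nabla f^*(\nabla f(x_0)-a)$, so that $x_n=\xi(a_n)$ and $\bar x=\xi(v)$. The number $D(\xi(a),\xi(a'))$ is the Bregman distance of $f^*$ between $\nabla f(x_0)-a'$ and $\nabla f(x_0)-a$. After decreasing $\eta$, Condition 4.1(ii) therefore provides $\alpha_1,\alpha_2>0$ such that

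$$\alpha_1\|a-a'\|^2\le D\big(\xi(a),\xi(a')\big)\le\alpha_2\|a-a'\|^2\tag{4.3}$$

for all $a,a'\in E$ within $\eta$ of $v$. Finally, by (3.3) and Lemma 2.2, there is $\gamma>0$ such that

$$\gamma_n\le\gamma\quad\Rightarrow\quad\|x_n-\bar x\|+\|a_n-v\|\le\eta.\tag{4.4}$$

*Step 2: the step size becomes constant.* Set $\bar\tau=1/(2\alpha_2)$ and suppose that $n\ge n_0$ and $\gamma_n\le\gamma$. For every trial step $\tau\le1$, the trial point $z'$ lies within $\rho$ of $\bar x$. Hence
$$a'=t'\nabla\Phi(z')=\nabla\Phi_0\big(w_n+\tau(x_n-\bar x)\big),$$
and $\|a'-v\|\le\eta$ by (4.4). By (4.3) and Lemma 2.4(iii), every $\tau\le\bar\tau$ then satisfies (3.2) even without the exponential term.

Combining this with the first inequality of Lemma 2.4(ii), we get $\gamma_{n+1}\le\gamma_n$ if $\tau_n\le\bar\tau$, and $\gamma_{n+1}\le\gamma_n+e^{-t_{n+1}}$ otherwise. In both cases,

$$\gamma_{n+1}\le\gamma_n+\frac{\tau_n}{\bar\tau}e^{-t_{n+1}}\quad\text{and}\quad\tau_n\ge\min\{\tau_{n-1},\bar\tau/2\}.\tag{4.5}$$

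Choose $n_1\ge n_0$ such that $\gamma_{n_1}+e^{-t_{n_1}}/\bar\tau\le\gamma$. Since $\sum_{n\ge n_1}\tau_ne^{-t_{n+1}}\le e^{-t_{n_1}}$, induction shows that $\gamma_n\le\gamma$ and (4.5) hold for all $n\ge n_1$. The step is therefore halved only finitely often. Let $\tau$ be its final value.

*Step 3: descent.* Since $\nabla F(\bar x)=-v$, we have, for large $n$,
$$F(x_n)\ge F(\bar x)-\langle x_n-\bar x,v\rangle=F(\bar x)-\langle w_{n+1}-w_n,v\rangle/\tau.$$
Insert this and (4.1) in (3.2). With $g_n=G(w_n)-\min G$, the result is

$$g_{n+1}+\tau\gamma_{n+1}\le g_n+\tau e^{-t_{n+1}}.\tag{4.6}$$

By (3.3), (4.3), and (4.2), $\gamma_{n+1}\ge\alpha_1\|a_{n+1}-v\|^2\ge\alpha_1g_{n+1}/C$. Thus
$$(1+\tau\alpha_1/C)\,g_{n+1}\le g_n+\tau e^{-t_{n+1}}.$$
As $t_n=n\tau+O(1)$, the sequence $(g_n)$ converges linearly to $0$, and by (4.6) so does $(\gamma_n)$. The first assertion follows from (3.3). The second follows from $x_k=\xi(a_k)$ and the bound $\alpha_1\|a_k-v\|^2\le\gamma_k$, which holds whenever $\gamma_k\le\gamma$. $\square$

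### 4.2. Averaged operators

Let $\mathcal X$ be Hilbertian. Here the running mean can be driven by any averaged operator, with no penalty function and no line search. Recall that $T\colon\mathcal X\to\mathcal X$ is *averaged* if, for some $\nu>0$ and all $y,y'$,

$$\|Ty-Ty'\|^2+\nu\|(y-Ty)-(y'-Ty')\|^2\le\|y-y'\|^2.\tag{4.7}$$

**Algorithm 4.3.** *Set $s_0=0$. For every $n\ge1$, set*
$$s_n=nT\Big(\frac{x_0+s_{n-1}}{n}\Big)\quad\text{and}\quad x_n=s_n-s_{n-1}.$$

Only $s_n$ is stored. The points $y_n=(x_0+s_{n-1})/n$ obey Halpern's iteration $y_{n+1}=(x_0+nTy_n)/(n+1)$. Wittmann [22], who regarded them as nonlinear Cesàro means, proved that they converge strongly to the fixed point nearest to $x_0$ whenever $T$ is nonexpansive and has a fixed point. The next theorem shows that the averaging can be undone.

**Theorem 4.4.** *Let $T$ be an averaged operator on a Hilbert space $\mathcal X$ with $\operatorname{Fix}T\ne\varnothing$, let $\bar x$ be its fixed point nearest to $x_0$, and let $(x_n)$ be generated by Algorithm 4.3. Then:*

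(i) $x_n\to\bar x$.

(ii) *If $\dim\mathcal X<+\infty$ and $T$ is piecewise affine, the convergence is linear.*

(iii) *If $T$ is affine, then $x_n=T^nx_0$.*

*Proof.* After a translation, we may assume that $\bar x=0$.

(i): Set $z_n=Ty_n=s_n/n$. By Wittmann's theorem, $y_n\to0$ and $z_n\to0$. Consider the quadratic form $Q(y,z)=\|y\|^2-\|z\|^2-\nu\|y-z\|^2$, and put $p_n=(y_n,z_n)$ and $\pi_n=nQ(p_n)$. By (4.7) and $T0=0$, we have $\pi_n\ge0$ and $Q(p_k-p_n)\ge0$. Like every quadratic form, $Q$ satisfies
$$Q(kp_k-np_n)=kn\,Q(p_k-p_n)+(k-n)\big(kQ(p_k)-nQ(p_n)\big).$$
Take $k=n+j$ with $j\ge1$. Since $np_n=(x_0+s_{n-1},s_n)$, we obtain

$$\|s_{n+j}-s_n\|^2+j\pi_{n+j}+\nu\|x_{n+j}-x_n\|^2\le\|s_{n+j-1}-s_{n-1}\|^2+j\pi_n.\tag{4.8}$$

For $j=1$ this reads
$$\|x_{n+1}\|^2+\pi_{n+1}+\nu\|x_{n+1}-x_n\|^2\le\|x_n\|^2+\pi_n.$$
Hence $(x_n)$ is bounded and $x_{n+1}-x_n\to0$. Moreover, $n(y_n-z_n)=x_0-x_n$, so
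$$0\le\pi_n\le n\big(\|y_n\|^2-\|z_n\|^2\big)=\langle x_0-x_n,y_n+z_n\rangle\to0.$$

We now compare one increment with $j$ consecutive increments, as is done in [3] for the powers of a single operator. Summing (4.8) over $n$ gives
$$\|s_{n+j}-s_n\|^2\le\|s_j\|^2+j\sum_{k=1}^j\pi_k.$$
For fixed $j$, $(s_{n+j}-s_n)/j-x_n\to0$ because $x_{n+1}-x_n\to0$. Therefore
$$\varlimsup_{n\to\infty}\|x_n\|^2\le\|z_j\|^2+\frac1j\sum_{k=1}^j\pi_k,$$
and the right-hand side tends to $0$ as $j\to\infty$.

(ii): Near $0$, $T$ coincides with $T_0\colon w\mapsto\lim_{h\downarrow0}T(hw)/h$. This operator is positively homogeneous and piecewise affine, and it satisfies (4.7). For large $n$, therefore, $s_n=Us_{n-1}$, where $U=T_0(x_0+\cdot)$.

Since $Us_{n-1}-s_{n-1}=x_n\to0$, Lemma 2.3 shows that $\operatorname{Fix}U\ne\varnothing$ and that $d_n=\operatorname{dist}(s_n,\operatorname{Fix}U)$ eventually satisfies $d_{n-1}\le C\|x_n\|$. Applying (4.7) to $U$, we get
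$$d_n^2\le d_{n-1}^2-\nu\|x_n\|^2\le(1-\nu/C^2)\,d_{n-1}^2.$$
Thus $d_n\to0$ linearly, and $\nu\|x_n\|^2\le d_{n-1}^2$.

(iii): Here $T$ is linear, so $s_n=T(x_0+s_{n-1})=\sum_{k=1}^nT^kx_0$. $\square$

*Remark 4.5.* By (iii), the operator $T=-\operatorname{Id}$ shows that nonexpansiveness is not enough in (i).

Curved sets can destroy the linear rate. Let $T$ be the mean of the projectors onto the discs of radius $\sqrt2$ centered at $(-1,\pm1)$, and let $x_0=(1,0)$. Then $\bar x=0$ and the points $s_n$ stay on the nonnegative first axis, where $T\xi=\xi/2-3\xi^2/8+O(\xi^3)$. Linear convergence would give $s_n=s+O(q^n)$ with $s\ge0$. We would then have
$$s=\frac{1+s}{2}-\frac{3(1+s)^2}{8n}+O(n^{-2}),$$
which is impossible. Such sets call for a different construction.

### 4.3. Arbitrary convex sets

Let $\mathcal X=\mathbb R^d$ with the Euclidean norm, let $I=\{1,\ldots,m\}$, and suppose that $f$ is finite and $1$-strongly convex, with a $\beta$-Lipschitz gradient. For $y=(y_i)\in\mathcal X^m$, set $\|y\|^2=\sum_i\|y_i\|^2$ and

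$$\chi(y)=\nabla f^*\Big(\nabla f(x_0)-\sum_iy_i\Big),\qquad\Gamma(y)=D\big(\bar x,\chi(y)\big)+\sum_i\sup_{x\in S_i}\langle x-\bar x,y_i\rangle.\tag{4.9}$$

Then $\|\chi(y)-\bar x\|^2\le2\Gamma(y)$ and $\Gamma(0)=F(\bar x)$. Up to a constant, $\Gamma$ is the dual objective $f^*(\nabla f(x_0)-\sum_iy_i)+\sum_i\sigma_i(y_i)$, where $\sigma_i$ is the support function of $S_i$. Dykstra's algorithm minimizes $\Gamma$ cyclically with respect to each $y_i$, and these are its auxiliary vectors [10].

**Condition 4.6.** Numbers $R>0$, $\varepsilon\in\left]0,R/4\right]$, and $\kappa\ge\beta$ are given such that $F(\bar x)\le R^2$ and, for every $y$ with $\Gamma(y)\le R^2$, there is $y'$ with
$$\Gamma(y')\le\varepsilon^2\quad\text{and}\quad\|y-y'\|^2\le\kappa\,\Gamma(y).$$

If $\Gamma$ grows quadratically with the distance to its zero set on $\{\Gamma\le R^2\}$, one value of $\kappa$ serves for all $\varepsilon$. Error bounds of this type underlie the linear rates in [21].

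We use the method of multipliers [19], but record only rounded primal increments and recompute each multiplier when it is needed. Implicit storage of dual variables is familiar from streaming algorithms [2], and geometrically refined rounding from communication complexity [20]. Fix an integer $K\ge1$ and set

$$\theta=\Big(\frac R{2\varepsilon}\Big)^{1/K},\quad\lambda=\kappa\theta^2,\quad\mu=2m\lambda,\quad r_k=R\theta^{-k},\quad\delta_k=\frac{r_k}{\mu^2}.\tag{4.10}$$

Points $c_1,c_2,\ldots$ of $\mathcal X$ determine multipliers through

$$y_i^0=0,\qquad y_i^k=\lambda(\operatorname{Id}-P_i)\big(c_k+y_i^{k-1}/\lambda\big).\tag{4.11}$$

**Algorithm 4.7.** *Set $c_0=x_0$. For $k=1,\ldots,K$, find a point at which the gradient of*
$$L_k=F+\frac\lambda2\sum_i\operatorname{dist}\big(\cdot+y_i^{k-1}/\lambda,S_i\big)^2$$
*has norm at most $\delta_k/2$. Round it to a nearest point of the form $c_k=c_{k-1}+(\delta_k/\sqrt d)\,q_k$ with $q_k\in\mathbb Z^d$, and record $q_k$.*

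**Theorem 4.8.** *In the setting of this subsection and under Condition 4.6, Algorithm 4.7 yields $\|c_K-\bar x\|\le4\varepsilon$. It can be carried out with a fixed number of work vectors and a record of $O(dK\log\mu)$ bits, using either*

(i) *$O(mK^2\sqrt\mu\,\log\mu)$ projections onto individual sets, deterministically; or*

(ii) *an expected number $O(mK^2\sqrt\lambda\,\log\mu)$ of such projections, with random choices of the sets.*

*The implied constants are absolute.*

*Proof.* *Accuracy.* We show by induction that

$$\Gamma(y^k)\le r_k^2\quad\text{and}\quad\|c_k-\bar x\|\le2r_k.\tag{4.12}$$

For $k=0$, this follows from $F(\bar x)\le R^2$. Assume it holds at $k-1$, write $y=y^{k-1}$, and take $y'$ from Condition 4.6.

The function $L_k$ is $1$-strongly convex, and its gradient is Lipschitz with constant $\beta+m\lambda\le\mu$. Let $c^*$ be its minimizer. The gradient test and the rounding each contribute an error of at most $\delta_k/2$, so $\|c_k-c^*\|\le\delta_k$.

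Let $c$ be any point within $\delta_k$ of $c^*$, and set
$$p_i=P_i(c+y_i/\lambda),\qquad y_i^+=y_i+\lambda(c-p_i),\qquad h=c-\chi(y^+).$$
Then $\nabla L_k(c)=\nabla f(c)-\nabla f(\chi(y^+))$. Strong convexity gives $\|h\|\le\|\nabla L_k(c)\|\le\mu\delta_k=r_k/\mu$.

Since $y_i^+$ is normal to $S_i$ at $p_i$, we have $p_i\in\partial\sigma_i(y_i^+)$. With $\mathbf h=(h,\ldots,h)$, it follows that
$$(y-y^+)/\lambda+\mathbf h=\big(p_i-\chi(y^+)\big)_{i\in I}\in\partial\Gamma(y^+).$$
Using $\langle a,b\rangle\le\|a+b\|^2/4$ and $r_k\ge2\varepsilon$, we deduce
$$\begin{aligned}\Gamma(y^+)&\le\Gamma(y')+\frac1\lambda\langle y-y^++\lambda\mathbf h,\ y^+-y'\rangle\\&\le\varepsilon^2+\frac{\|y-y'+\lambda\mathbf h\|^2}{4\lambda}\\&\le\varepsilon^2+\frac{\kappa r_{k-1}^2}{2\lambda}+\frac{m\lambda\|h\|^2}{2}\le\frac{r_k^2}{4}+\frac{r_k^2}{2}+\frac{r_k^2}{4\mu}\le r_k^2.\end{aligned}$$
As $\mu\ge2$, this also gives $\|c-\bar x\|\le\|h\|+\sqrt2\,r_k\le2r_k$. Taking $c=c_k$ proves (4.12), and $2r_K=4\varepsilon$. The estimate applies to $c=c^*$ as well, so

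$$\max\big\{\|c_k-c_{k-1}\|,\ \|c^*-c_{k-1}\|\big\}\le4r_{k-1}=4\theta\mu^2\delta_k\le4\mu^3\delta_k.\tag{4.13}$$

*Storage.* By (4.13), $\|q_k\|\le4\mu^3\sqrt d$, so the mean absolute value of the entries of $q_k$ is at most $4\mu^3$. An integer $j$ has a self-delimiting code of length $O(\log(2+|j|))$. By concavity of the logarithm, $q_k$ occupies $O(d\log\mu)$ bits.

To differentiate the $i$th distance term of $L_k$, read the record, rebuild $c_1,\ldots,c_{k-1}$ one after another, and run (4.11) for this index $i$ alone. Including the final evaluation, this takes $k$ projections onto $S_i$ and a fixed number of work vectors, which are reused for the next index.

*Number of projections.* By (4.13), at stage $k$ it suffices to reduce $L_k-\min L_k$ from its value at $c_{k-1}$ by a fixed power of $\mu$. Nesterov's accelerated gradient method [14, Section 2.2] does so with $O(\sqrt\mu\log\mu)$ gradients and a fixed number of vectors. Each gradient costs at most $mK$ projections, which proves (i).

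For (ii), note that $L_k-\|\cdot\|^2/2$ is the mean of the $m$ convex functions
$$F-\frac12\|\cdot\|^2+\frac{m\lambda}{2}\operatorname{dist}\big(\cdot+y_i^{k-1}/\lambda,S_i\big)^2,$$
whose gradients are $\mu$-Lipschitz. For such a problem, the method of [1, Thm. 2.1] reduces the expected objective error by a factor $A\ge2$ with $O((m+\sqrt{m\mu})\log A)$ component gradients and a fixed number of vectors. Take $A$ to be a sufficiently large fixed power of $\mu$. By Markov's inequality, a run from $c_{k-1}$ passes the gradient test with probability at least $1/2$, and we repeat it until it does. Since $\sqrt{m\mu}=m\sqrt{2\lambda}$, (ii) follows. $\square$

*Remark 4.9.* For $K=\lceil\log(R/(2\varepsilon))/\log(2m\kappa)\rceil$, we have $\mu\le(2m\kappa)^3$, and the record has $O(d\log(m\kappa R/\varepsilon))$ bits. When $\varepsilon\le R/(m\kappa)$, this is the order needed merely to specify a point of a ball of radius $R$ to accuracy $\varepsilon$.

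## 5. APPLICATIONS

We specialize each result of Section 4 to a version of (1.2).

### 5.1. Best approximation via cyclic projections

Let $\mathcal X$ be Hilbertian, $f=\|\cdot\|^2/2$, and $I=\{1,\ldots,m\}$. Denote by $P_C$ the projector onto $C$. With $T=P_m\cdots P_1$, Algorithm 4.3 becomes

$$x_n=P_{nS_m-s_{n-1}}\cdots P_{nS_1-s_{n-1}}x_0,\qquad s_n=s_{n-1}+x_n.\tag{5.1}$$

Each iteration is one sweep of projections starting from $x_0$. The single vector $s_n$ takes the place of Dykstra's $m$ auxiliary vectors.

**Corollary 5.1.** *The sequence (5.1) converges strongly to $\bar x$. The convergence is linear if every $S_i$ is a polyhedron.*

*Proof.* The operator $T$ is averaged and $\operatorname{Fix}T=S$ [7, Ch. 4], so Theorem 4.4(i) applies. In the polyhedral case, let $E$ be the span of the normals. Then $T$ maps the finite-dimensional affine space $x_0+E$ into itself and is piecewise affine there. Apply Theorem 4.4(ii) in that space. $\square$

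### 5.2. Best $D$-approximation from linear inequalities

Let $S_i=\{x\mid\langle x,u_i^*\rangle\le\eta_i\}$ with $\|u_i^*\|=1$. In Algorithm 3.1,
$$x_n=\nabla f^*\Big(\nabla f(x_0)-t_n\sum_{i\in I}\omega_i\big(\langle z_n,u_i^*\rangle-\eta_i\big)^+u_i^*\Big).$$
No $D$-projection is computed and no multiplier is stored.

**Corollary 5.2.** *Suppose that either*

(a) *$\mathcal X=\mathbb R^d$ and $f$ is the negative entropy; or*

(b) *$\mathcal X=L^p$ with $1<p<+\infty$, and $f=\|\cdot\|^p/p$.*

*Then $\hat x_n\to\bar x$. If $I$ is finite, then $x_n\to\bar x$ linearly in case (a), and also in case (b) provided that $p\le2$ and $\bar x\ne0$ almost everywhere.*

*Proof.* Condition 2.1 holds in both cases, so Theorem 3.3 applies. In (a), $f^*$ is a sum of exponentials of the coordinates and has a positive definite Hessian. In (b) with $p\le2$, $f^*=\|\cdot\|_q^q/q$ with $q=p/(p-1)\ge2$. This function is $C^2$, and its Hessian at $\nabla f(\bar x)$ is the form $a\mapsto(q-1)\int|\nabla f(\bar x)|^{q-2}a^2$, which is positive for $a\ne0$. In both cases $\nabla f^*$ is locally Lipschitz, and Theorem 4.2 applies. $\square$

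### 5.3. Comparison with Dykstra's algorithm

We return to the setting of Section 4.3, with $F(\bar x)\le R^2$ and $0<\varepsilon\le R/4$.

**Corollary 5.3.** *Suppose that $N$ sweeps of Dykstra's algorithm at least halve $\Gamma$ from every starting point $y$ with $\varepsilon^2<\Gamma(y)\le R^2$, and that $N$, $R$, and $\beta$ are known. Then a point within $4\varepsilon$ of $\bar x$ can be computed with an expected number*
$$O\big(m\sqrt{\beta N}\,\log(2m\beta N)\log^2(R/\varepsilon)\big)$$
*of projections onto individual sets, a fixed number of work vectors, and a record of*
$$O\big(d\log(2m\beta N)\log(R/\varepsilon)\big)\ \text{bits}.$$

*Proof.* Since $f^*$ is $(1/\beta)$-strongly convex, a sweep that takes $y$ to $\tilde y$ decreases $\Gamma$ by at least $\|y-\tilde y\|^2/(2\beta)$. By the Cauchy–Schwarz inequality, $N$ sweeps starting from $y$ move it by at most $\sqrt{2\beta N\,\Gamma(y)}$. Repeat blocks of $N$ sweeps until a point $y'$ with $\Gamma(y')\le\varepsilon^2$ is reached. Each block halves $\Gamma$, so
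$$\|y-y'\|^2\le\frac{2\beta N\,\Gamma(y)}{(1-2^{-1/2})^2}\le24\beta N\,\Gamma(y).$$
Thus Condition 4.6 holds with $\kappa=24\beta N$. Apply Theorem 4.8(ii) with $K=\lceil\log_2(R/(2\varepsilon))\rceil$, for which $\theta\le2$. $\square$

Under the same hypothesis, the guarantee for Dykstra's algorithm is $O(mN\log(R/\varepsilon))$ projections, with $m$ stored vectors. In the metric case, where $\beta=1$, giving up these vectors therefore costs at most logarithmic factors relative to that guarantee, whatever the convex sets are. We do not know whether the second factor $\log(R/\varepsilon)$ can be removed for curved sets.
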